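\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\vecv}{\mathbf v}
\newcommand{\vecw}{\mathbf w}
\newcommand{\vecf}{\mathbf f}
\newcommand{\vecY}{\mathbf Y}
\newcommand{\vecS}{\mathbf S}
\newcommand{\vecQ}{\mathbf Q}
\newcommand{\hSig}{\widehat{\boldsymbol\Sigma}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotics for Many Bilinear Forms of High--Dimensional Covariance Matrices: A Short Proof by Independent Blocks}
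\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Steland and von Sachs on the strong approximation of arbitrarily many $\ell_1$-bounded bilinear forms of the sample covariance matrix of a high-dimensional linear time series. Each block sum is replaced by a quadratic form in the innovations of that block. These forms are independent, and Lindeberg's method couples them with Brownian increments. The proof needs neither conditional covariance operators nor an earlier strong invariance principle. It also shows that the exponent in the error bound, and a bound for the mean of its constant, can be chosen free of the dimension, the number of forms and the sample size.
\end{abstract}

\section{Introduction}

A vector time series of large dimension $d_n$ is often examined through projections, such as sparse principal components or portfolio returns. The covariance of two projections is estimated by a bilinear form of the sample covariance matrix. Joint inference on $L_n$ such covariances therefore calls for a Gaussian approximation that remains valid when $d_n$ and $L_n$ are large compared with the sample size $n$.

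For the cross-covariances of two linear processes, possibly with long memory, an almost sure invariance principle is due to Kouritzin \cite{Kou}. Steland and von Sachs extended it to finitely many bilinear forms in \cite{SvS17}, and to an arbitrary number of forms in the main theorem of \cite{SvS18}, Theorem~2.3 there. Their proof approximates the forms by martingales, using coefficient estimates from \cite{SvS17}. It then bounds conditional moments of the martingales and of the remainders, deduces the convergence of conditional covariance operators, and invokes the invariance principles of Philipp \cite{Phi} and Kouritzin \cite{Kou}. More recently, Mies and Steland \cite{MS1} obtained Gaussian couplings for nonlinear and nonstationary series, which they applied to bilinear forms in \cite{MS2}. The couplings of \cite{MS1} require summable dependence coefficients, and so do not cover the long memory allowed in \cite{SvS18}.

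In this article we prove the theorem directly, from two observations. First, the sum of the centered products over a time interval $I$ is close to a quadratic form $\vecQ_I$ in the innovations indexed by $I$. Disjoint intervals, even adjacent ones, give independent forms, so there is no need to condition on the past. Second, the terms of $\vecQ_I$ with lag less than $m$ lie in a fixed subspace of dimension at most $m$, however large $L_n$ is. Hence a crude central limit bound for independent vectors suffices. On blocks of rapidly growing polynomial length, the coupling errors can then be added by the triangle inequality. As a by-product, the approximation holds in mean with a rate $n^{-\lambda}$ without the side condition on the constants imposed in \cite{SvS18}.

The individual tools are known. The passage to quadratic forms in the innovations is a variant of the approximation in \cite{Kou}; see also \cite{BGK}. Blockwise coupling follows Berkes and Philipp \cite{BP}, and Wasserstein couplings of blocks are used in \cite{MS1}. Projection onto finitely many directions is a standard device in Hilbert spaces, see e.g.\ \cite{DP}. The replacement argument is Lindeberg's \cite{Lin}, combined with the usual Gaussian smoothing of Lipschitz functions. Our contribution is an arrangement of these tools that makes the general theory unnecessary.

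We work in the model of \cite{SvS17,SvS18}. The vectors $\vecY_{ni}=(Y_{ni}^{(1)},\dots,Y_{ni}^{(d_n)})'$ have coordinates
\begin{equation}\label{model}
 Y_{ni}^{(\nu)}=\sum_{l=0}^\infty c_{nl}^{(\nu)}\epsilon_{i-l},\qquad i\ge1,
\end{equation}
where the $\epsilon_r$, $r\in\Z$, are independent and centered, with $\sup_rE|\epsilon_r|^{4+\delta}\le K$ for some $\delta>0$ and $K<\infty$. They need not be identically distributed.

\medskip\noindent
\textbf{Assumption (A):} There is $0<\theta<1/2$ such that $|c_{nl}^{(\nu)}|^2\le K(l\vee1)^{-3/2-\theta}$ for all $n,\nu,l$.

\medskip
For each $n$ we are given $L_n$ pairs of weighting vectors in $\R^{d_n}$ with
\begin{equation}\label{l1}
 \|\vecv_n^{(j)}\|_{\ell_1}\le K,\qquad \|\vecw_n^{(j)}\|_{\ell_1}\le K,\qquad 1\le j\le L_n.
\end{equation}

Section~\ref{sec:main} states and proves the approximation theorems, and Section~\ref{sec:trace} records the consequence for the trace. The appendix discusses the existence of the asymptotic covariance parameters.

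\section{Large sample approximations for many bilinear forms}\label{sec:main}

\subsection{Definitions and review}

For real $t\ge0$ put $\hSig_{nt}=\sum_{1\le i\le t}\vecY_{ni}\vecY_{ni}'$ and
\[
 D_{nt}=\Bigl(\vecv_n^{(j)}{}'(\hSig_{nt}-E\hSig_{nt})\vecw_n^{(j)}\Bigr)_{j=1}^{L_n}.
\]
The scaled process is $\calD_n(t)=(\calD_{nj}(t))_j=(nL_n)^{-1/2}D_{n,nt}$, $t\in[0,1]$.

We suppress $n$ in the following notation. The projections $\vecv_n^{(j)}{}'\vecY_{ni}$ and $\vecw_n^{(j)}{}'\vecY_{ni}$ are linear processes with coefficients
\[
 a_l^{(j)}=\sum_\nu v_{n\nu}^{(j)}c_{nl}^{(\nu)},\qquad b_l^{(j)}=\sum_\nu w_{n\nu}^{(j)}c_{nl}^{(\nu)},
\]
which we set to zero for $l<0$. Let
\[
 f_0^{(j)}=\sum_{i\ge0}a_i^{(j)}b_i^{(j)},\qquad
 f_l^{(j)}=\sum_{i\ge0}\bigl(a_i^{(j)}b_{i+l}^{(j)}+a_{i+l}^{(j)}b_i^{(j)}\bigr),\quad l\ge1.
\]
An \emph{interval} $I$ is a finite set of $|I|$ consecutive positive integers. With $e_{rs}=\epsilon_r\epsilon_s-E(\epsilon_r\epsilon_s)$ define
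\[
 Q_I^{(j)}=\sum_{r,s\in I,\ r\le s}f_{s-r}^{(j)}\,e_{rs}.
\]
The variables $e_{rs}$, $r\le s$, are uncorrelated, so
\begin{equation}\label{covQ}
 \Cov(Q_I^{(j)},Q_I^{(k)})=\sum_{r,s\in I,\ r\le s}f_{s-r}^{(j)}f_{s-r}^{(k)}\Var(\epsilon_r\epsilon_s).
\end{equation}
The theorem is stated in terms of the \emph{asymptotic covariance parameters} $\beta_n^2(j,k)$. They are defined in \cite[(A.9)--(A.10)]{SvS18}, through the right-hand side of \eqref{covQ}, by the relation
\begin{equation}\label{beta}
 \bigl|\Cov(Q_I^{(j)},Q_I^{(k)})-|I|\,\beta_n^2(j,k)\bigr|\le K|I|^{1-\theta}\qquad\text{for all }n,j,k,I.
\end{equation}
This is the two-sided, uniform form in which the relation is used in the proof of \cite[Lemma~2.2]{SvS18}.

\begin{remark}\label{rem:beta}
The statement in \cite{SvS18} presupposes that numbers satisfying \eqref{beta} exist, and we list this among the hypotheses. They exist for all weighting vectors if, for instance, the second and fourth moments of the innovations are constant or periodic. In \cite{SvS18} their existence is asserted when the moments merely converge in the Ces\`aro sense. In that generality the assertion is false, and so is the conclusion of the theorem, for every choice of covariances. Both facts are proved in Appendix~\ref{app}.
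\end{remark}

Finally, let $\{\omega_n\}$ and $\{\mu_j\}$ be absolutely summable weights and put
\begin{equation}\label{agg}
 Y_i^v=\sum_{n\ge1}\sum_{j\le L_n}\omega_n\mu_j\,\vecv_n^{(j)}{}'\vecY_{ni},\qquad
 Y_i^w=\sum_{n\ge1}\sum_{j\le L_n}\omega_n\mu_j\,\vecw_n^{(j)}{}'\vecY_{ni}.
\end{equation}
Both series converge absolutely in $L_2$ and define linear processes. Multiplying out shows that
\[
 D_t^*=\sum_{1\le i\le t}\bigl(Y_i^vY_i^w-E(Y_i^vY_i^w)\bigr)
\]
is the weighted average over all forms and sample sizes in \cite[(2.12)]{SvS18}. Its variance parameter $\alpha^2$ is defined by \eqref{beta} for the single pair \eqref{agg}.

\subsection{Preliminaries}

We write $|x|$ for the Euclidean norm and $\|X\|_p=(E|X|^p)^{1/p}$. The notation $x\ll y$ means $x\le cy$ with $c$ depending only on $\theta$, $\delta$ and $K$. For $p\ge2$, Minkowski's inequality in $L_{p/2}$ gives
\begin{equation}\label{mink}
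 \|X\|_p^2\le\sum_j\|X_j\|_p^2
\end{equation}
for a random vector with coordinates $X_j$. Besides Doob's maximal inequality, we use three textbook facts.
\begin{itemize}
\item[(I)] \emph{Burkholder's inequality} \cite{Bur}, combined with Minkowski's. For $p\ge2$, real martingale differences $\zeta_s$ satisfy $\|\sum_s\zeta_s\|_p^2\le c_p\sum_s\|\zeta_s\|_p^2$.
\item[(II)] \emph{Kantorovich--Rubinstein duality} \cite[Theorem~11.8.2]{Dud}. The laws of two integrable random vectors $X,Z$ admit a coupling $(\tilde X,\tilde Z)$ with $E|\tilde X-\tilde Z|=\sup_h|Eh(X)-Eh(Z)|$, where $h$ runs through the $1$-Lipschitz functions.
\item[(III)] \emph{Transfer} \cite[Theorem~6.10]{Kal}. Let $X$ and $(\tilde X,\tilde Z)$ be random elements of Polish spaces with $X\stackrel d=\tilde X$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Then $(X,F(X,U))\stackrel d=(\tilde X,\tilde Z)$ for some measurable $F$.
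\end{itemize}
We enlarge the probability space, if necessary, so that it carries a sequence of independent uniform variables that is independent of the innovations.

\subsection{Large sample approximations}

The following is Theorem~2.3 of \cite{SvS18}, with the additions that $\lambda$ does not depend on $L_n$ and that $EC_n$ is bounded.

\begin{theorem}\label{thm:main}
Consider model \eqref{model} under Assumption (A), with weighting vectors satisfying \eqref{l1} and covariance parameters satisfying \eqref{beta}. There is $\lambda\in(0,1/2)$, depending only on $\theta$ and $\delta$, and for each $n$ there is a Brownian motion $B_n$ in $\R^{L_n}$ with
\[
 E\bigl(B_n(s)_jB_n(t)_k\bigr)=\min(s,t)\,L_n^{-1}\beta_n^2(j,k),
\]
such that the following holds, where $\overline B_n(t)=n^{-1/2}B_n(nt)$.
\begin{itemize}
\item[(i)] There are random variables $C_n\ge0$ with $EC_n\ll1$ such that, a.s.,
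\[
 |L_n^{-1/2}D_{nt}-B_n(t)|\le C_nt^{1/2-\lambda}\qquad\text{for all }t\ge0.
\]
\item[(ii)] If $C_nn^{-\lambda}\to0$ a.s., then, a.s.,
\[
 \sup_{t\in[0,1]}\sum_{j=1}^{L_n}\bigl|\calD_{nj}(t)-\overline B_n(\trunc{nt}/n)_j\bigr|^2\to0.
\]
\item[(iii)] Under the same condition, a.s.,
\begin{align*}
 \sup_{t\in[0,1]}L_n^{-1/2}\sum_{j=1}^{L_n}\bigl|\calD_{nj}(t)-\overline B_n(\trunc{nt}/n)_j\bigr|&\to0,\\
 \sup_{t\in[0,1]}\max_{j\le L_n}\bigl|\calD_{nj}(t)-\overline B_n(\trunc{nt}/n)_j\bigr|&\to0.
\end{align*}
\item[(iv)] Let the pair \eqref{agg} have variance parameter $\alpha^2$, $\alpha\ge0$. There are a standard Brownian motion $B$ and a finite random variable $C$ such that, a.s., $|D_t^*-\alpha B(t)|\le Ct^{1/2-\lambda}$ for all $t\ge0$, and
\[
 \sup_{t\in[0,1]}\bigl|M^{-1/2}D^*_{Mt}-\alpha M^{-1/2}B(Mt)\bigr|\le CM^{-\lambda}\qquad\text{for all }M\ge1.
\]
\end{itemize}
\end{theorem}

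\begin{remark}
The exponent $-1/2-\lambda_n$ in \cite[(2.25)]{SvS18} is a misprint for $1/2-\lambda_n$, as the proof there shows. As usual in almost sure bounds, the constants depend on the sample point. This is unavoidable, since $D_{n1}$ may be bounded while $B_n(1)$ is not.
\end{remark}

It is conjectured in \cite{SvS18} that the condition in (ii) always holds. The bound on $EC_n$ confirms this in the following two senses.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem~\ref{thm:main} we have $C_nn^{-\lambda}\to0$ in mean, and
\begin{equation}\label{mean}
 E\sup_{t\in[0,1]}\bigl|\calD_n(t)-\overline B_n(\trunc{nt}/n)\bigr|\ll n^{-\lambda}.
\end{equation}
If the series $\{\vecY_{ni}:i\ge1\}$ may be replaced by an equivalent version separately for each $n$, one can also arrange that $\sup_nC_n<\infty$ a.s.
\end{theorem}

The last construction need not preserve the joint law of the series for different $n$, whereas that of Theorem~\ref{thm:main} does. Embedding $\R^{L_n}$ in $\ell_2$, one sees that (i) and \eqref{mean} also contain Theorem~2.4 of \cite{SvS18}, with $\delta_n=1$ in its notation.

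\subsection{Proofs}

Assumption (A) and \eqref{beta} remain true when $\theta$ is decreased. We may therefore assume $\theta\le\delta/4$, so that
\[
 p=2+2\theta\qquad\text{satisfies}\qquad 2<p<3,\quad 2p\le4+\delta.
\]
Fix $n$, write $L=L_n$ and $\Gamma=L^{-1}(\beta_n^2(j,k))_{j,k}$, and introduce the scaled vectors
\[
 \vecf_l=L^{-1/2}(f_l^{(j)})_j,\qquad \vecQ_I=L^{-1/2}(Q_I^{(j)})_j,\qquad
 \vecS_I=L^{-1/2}\sum_{i\in I}(D_{ni}-D_{n,i-1}).
\]
By (A) and \eqref{l1}, $|a_i^{(j)}|+|b_i^{(j)}|\ll\phi_i:=(1+i)^{-3/4-\theta/2}$. The only estimate we need for these coefficients is
\begin{equation}\label{conv}
 \sum_{i\ge k}\phi_i\phi_{i+l}\le\phi_{k+l}\sum_{i=0}^{k+l}\phi_i+\sum_{i>k+l}\phi_i^2\ll(1+k+l)^{-1/2-\theta},\qquad k,l\ge0.
\end{equation}
It gives $|f_l^{(j)}|\ll(1+l)^{-1/2-\theta}$, and thus the same bound for $|\vecf_l|$. Hence, for $m\ge1$,
\begin{equation}\label{fsum}
 \sum_{l\ge0}|\vecf_l|^2\ll1,\qquad \sum_{l\ge m}|\vecf_l|^2\ll m^{-2\theta},\qquad \sum_{l\ge1}\min(l,m)|\vecf_l|^2\ll m^{1-2\theta}.
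\end{equation}

The first lemma is a form of Whittle's inequality \cite{Whi}.

\begin{lemma}\label{lem:mom}
If $x_{rs}\in\R^L$, $r,s\in\Z$, are square summable, then $\|\sum_{r,s}x_{rs}e_{rs}\|_p^2\ll\sum_{r,s}|x_{rs}|^2$.
\end{lemma}

\begin{proof}
By \eqref{mink}, the completeness of $L_p$ and $e_{rs}=e_{sr}$, it suffices to treat a finite real array supported on $r\le s$. The form is then the sum of the martingale differences $\zeta_s=x_{ss}e_{ss}+\epsilon_s\sum_{r<s}x_{rs}\epsilon_r$. Independence and (I) give $\|\zeta_s\|_p^2\ll\sum_{r\le s}x_{rs}^2$. Now apply (I) again.
\end{proof}

The second lemma removes the serial dependence.

\begin{lemma}\label{lem:loc}
For every interval $I$,
\[
 \|\vecS_I-\vecQ_I\|_p\ll|I|^{1/2-\theta},\qquad \|\vecQ_I\|_p\ll|I|^{1/2},\qquad
 \bigl\|\max_J|\vecS_J|\bigr\|_p\ll|I|^{1/2},
\]
where $J$ runs through the initial segments of $I$.
\end{lemma}

\begin{proof}
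For the first bound we may take $L=1$, by \eqref{mink} and the scaling $L^{-1/2}$. We estimate only coefficients, which are invariant under shifts, so let $I=\{1,\dots,k\}$. Then
\[
 \vecS_I=\sum_{r,s\le k}\Bigl(\sum_{i\in I}a_{i-r}b_{i-s}\Bigr)e_{rs},\qquad
 \vecQ_I=\sum_{r,s\in I}\Bigl(\sum_{i\ge1}a_{i-r}b_{i-s}\Bigr)e_{rs}.
\]
The first identity follows by truncating the linear processes and passing to the limit in $L_1$. Let $x_{rs}$ be the difference of the two coefficient arrays.

If $r,s\in I$, then $x_{rs}=-\sum_{i>k}a_{i-r}b_{i-s}$, so \eqref{conv} gives $|x_{rs}|\ll y^{-1/2-\theta}$ with $y=k+1-\min(r,s)$. Each value of $y$ arises from fewer than $2y$ pairs, whence
\[
 \sum_{r,s\in I}x_{rs}^2\ll\sum_{y=1}^ky^{-2\theta}\ll k^{1-2\theta}.
\]
All other nonzero entries have $r\le0$ or $s\le0$. By \eqref{conv},
\begin{align*}
 \sum_{r\le0}\sum_{s}x_{rs}^2
 &=\sum_{i,i'\in I}\Bigl(\sum_{r\le0}a_{i-r}a_{i'-r}\Bigr)\Bigl(\sum_sb_{i-s}b_{i'-s}\Bigr)\\
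 &\ll\sum_{1\le i'\le i\le k}i^{-1/2-\theta}(1+i-i')^{-1/2-\theta}\ll k^{1-2\theta},
\end{align*}
and the case $s\le0$ is symmetric. Lemma~\ref{lem:mom} now gives the first bound. Together with \eqref{fsum} it also gives the second. Thus $\|\vecS_I\|_p\ll|I|^{1/2}$ for all intervals.

The third bound follows by the usual dyadic argument, cf.\ \cite{Mor}. Extend $I$ to the right to length $2^N<2|I|$. Every initial segment is a disjoint union of dyadic subintervals of different lengths, and there are $2^{N-i}$ dyadic subintervals of length $2^i$. Since $p>2$,
\[
 \bigl\|\max_J|\vecS_J|\bigr\|_p\ll\sum_{i=0}^N2^{(N-i)/p}\,2^{i/2}\ll2^{N/2}.\qedhere
\]
\end{proof}

By \eqref{beta}, $\Cov(\vecQ_I)/|I|\to\Gamma$ as $|I|\to\infty$. Hence $\Gamma$ is a covariance matrix with $\tr\Gamma\ll1$. By \eqref{mink}, a vector $Z\sim\mathcal N(0,\Gamma)$ satisfies $\|Z\|_p\ll1$. The third lemma compares a single block with $Z$.

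\begin{lemma}\label{lem:clt}
If $|I|=q^2$ with $q\in\N$ and $h:\R^L\to\R$ is $1$-Lipschitz, then
\[
 |Eh(\vecQ_I/q)-Eh(Z)|\ll q^{-\theta^2/3}.
\]
\end{lemma}

\begin{proof}
Cut $I$ into intervals $J_1,\dots,J_q$ of length $q$. The vectors $X_i=\vecQ_{J_i}/q$ are independent and centered; let $X$ be their sum. At most $q\min(l,q)$ pairs $(r,r+l)$ in $I$ have their members in different subintervals. So Lemma~\ref{lem:mom} and \eqref{fsum} give
\begin{equation}\label{cut}
 \|\vecQ_I/q-X\|_2\ll q^{-\theta}.
\end{equation}

Let $m\in\N$, and let $\Pi$ be the orthogonal projection onto the span of $\vecf_0,\dots,\vecf_{m-1}$. Only lags $l\ge m$ contribute to $\vecQ_J-\Pi\vecQ_J$, so $E|\vecQ_J-\Pi\vecQ_J|^2\ll|J|m^{-2\theta}$ for every interval $J$. Summing over $J_1,\dots,J_q$, and respectively dividing by $|J|$ and letting $|J|\to\infty$, we get
\begin{equation}\label{tail}
 \|X-\Pi X\|_2\ll m^{-\theta},\qquad\|Z-\Pi Z\|_2\ll m^{-\theta}.
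\end{equation}

Put $H=h\circ\Pi$ and $g(x)=EH(x+\xi/m)$, with $\xi$ standard normal in $\R^L$. Since $E|\Pi\xi|\le\sqrt m$,
\begin{equation}\label{smooth}
 |g(x)-h(x)|\le|x-\Pi x|+m^{-1/2}.
\end{equation}
The function $g$ is smooth. For a unit vector $u$, let one derivative fall on $H$ and the others on the Gaussian density:
\[
 \partial_u^2g(x)=mE\bigl[\partial_uH(x+\xi/m)\,u'\xi\bigr],\qquad
 \partial_u^3g(x)=m^2E\bigl[\partial_uH(x+\xi/m)\,((u'\xi)^2-1)\bigr].
\]
As $|\partial_uH|\le1$ a.e., these are bounded by $m$ and $2m^2$. Therefore
\begin{equation}\label{taylor}
 \bigl|g(x+y)-g(x)-y'\nabla g(x)-\tfrac12y'\nabla^2g(x)y\bigr|\le m^2\min(|y|^2,|y|^3)\le m^2|y|^p.
\end{equation}
Moreover, $\nabla^2g(x)$ has operator norm at most $m$, and rank at most $m$ because $g=g\circ\Pi$. Thus $|\tr(\nabla^2g(x)A)|\le m^2\|A\|_{op}$ for every matrix $A$.

Let $Z_1,\dots,Z_q$ be independent $\mathcal N(0,\Gamma/q)$ vectors, independent of the $X_i$. By \eqref{beta}, the entries of the $L\times L$ matrix $\Cov(X_i)-\Cov(Z_i)$ are $\ll L^{-1}q^{-1-\theta}$ in modulus. Using also Lemma~\ref{lem:loc} and $p/2=1+\theta$, we have
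\[
 \|\Cov(X_i)-\Cov(Z_i)\|_{op}+E|X_i|^p+E|Z_i|^p\ll q^{-1-\theta}.
\]
Apply \eqref{taylor} at the point $T_i=\sum_{k<i}X_k+\sum_{k>i}Z_k$, which is independent of $X_i$ and $Z_i$. The linear terms have mean zero, so
\[
 |Eg(T_i+X_i)-Eg(T_i+Z_i)|\ll m^2q^{-1-\theta}.
\]
These differences telescope to $Eg(X)-Eg(Z)$. With \eqref{cut}--\eqref{smooth} we obtain
\[
 |Eh(\vecQ_I/q)-Eh(Z)|\ll m^{-\theta}+m^2q^{-\theta}.
\]
Take $m=\lceil q^{\theta/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\lceil3/\theta^2\rceil$. Partition the positive integers into consecutive intervals $I_k=\{t_{k-1}+1,\dots,t_k\}$ of length $k^{2\kappa}$, $k\ge1$, where $t_0=0$.

By Lemma~\ref{lem:clt} with $q=k^\kappa$ and by (II), the law of $\vecQ_{I_k}$ can be coupled with $\mathcal N(0,|I_k|\Gamma)$ at mean distance $\ll k^{\kappa-1}$. Adding an independent Brownian bridge makes the Gaussian vector the endpoint of a Brownian path on $[0,|I_k|]$ with covariance matrix $\Gamma$. By (III), this path can be realized as a function of $\vecQ_{I_k}$ and a new uniform variable. The forms $\vecQ_{I_k}$ involve disjoint sets of innovations, so the paths are independent. Their concatenation is a Brownian motion $B_n$ with the required covariances.

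Put $\Delta(t)=L^{-1/2}D_{nt}-B_n(t)$ and
\[
 V_k=|\Delta(t_k)-\Delta(t_{k-1})|,\qquad W_k=\sup_{t_{k-1}\le t\le t_k}|\Delta(t)-\Delta(t_{k-1})|.
\]
The coupling, Lemma~\ref{lem:loc} and Doob's inequality for $B_n$ give
\[
 EV_k\ll k^{\kappa-1}+k^{\kappa-2\kappa\theta}\ll k^{\kappa-1},\qquad\|W_k\|_p\ll k^\kappa.
\]
Let $\eta=1/2-\theta/3$. Then $\eta>0$ and $\eta p=1+\theta(1-2\theta)/3>1$. Hence
\[
 R=\sum_{k\ge1}k^{-\kappa-\eta}V_k+\Bigl(\sum_{k\ge1}(k^{-\kappa-\eta}W_k)^p\Bigr)^{1/p}
\]
satisfies $ER\ll1$. If $t_{k-1}\le t\le t_k$ with $k\ge2$, then $k^{2\kappa+1}\ll t$, and so
\[
 |\Delta(t)|\le\sum_{i<k}V_i+W_k\le Rk^{\kappa+\eta}\ll Rt^{1/2-\lambda},\qquad\lambda=\frac{\theta}{6\kappa+3}.
\]
For $t<t_1=1$ we have $\Delta(t)=-B_n(t)$. Doob's inequality on the ranges $2^{-i-1}\le t\le2^{-i}$ gives
\[
 E\sup_{0<t<1}t^{\lambda-1/2}|B_n(t)|\ll\sum_{i\ge0}2^{-i\lambda}\ll1.
\]
This proves (i) with $C_n=\sup_{t>0}t^{\lambda-1/2}|\Delta(t)|$.

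Since $\calD_n(t)-\overline B_n(\trunc{nt}/n)=n^{-1/2}\Delta(\trunc{nt})$, assertion (i) implies
\begin{equation}\label{scaled}
 \sup_{t\in[0,1]}\bigl|\calD_n(t)-\overline B_n(\trunc{nt}/n)\bigr|\le C_nn^{-\lambda}.
\end{equation}
This gives (ii). It also gives (iii), because $L^{-1/2}\sum_j|x_j|\le|x|$ and $\max_j|x_j|\le|x|$ on $\R^L$.

The $i$th coefficients of the linear processes \eqref{agg} are $\ll\phi_i\sum_n|\omega_n|\sum_j|\mu_j|$ in modulus. So $(Y_i^v,Y_i^w)'$ is a bivariate series satisfying Assumption (A), possibly with a larger $K$. Apply (i) to it with $L=1$ and the two unit vectors as weights. The resulting Brownian motion can be written as $\alpha B$, with $B$ an arbitrary standard Brownian motion if $\alpha=0$. This is the first claim of (iv), and the second follows on replacing $t$ by $Mt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The first two claims follow from $EC_n\ll1$ and \eqref{scaled}. For the last one, let $F_n$ be the distribution function of $C_n$, and let $U$ be a single uniform variable. Then $C_n^*=F_n^{-1}(U)$ has the law of $C_n$, and Markov's inequality gives $C_n^*\le\sup_kEC_k/(1-U)$ for all $n$. By (III), each $C_n^*$ can be completed to a copy of $(C_n,\{\epsilon_r\}_r,B_n)$. These copies satisfy (i) with the constants $C_n^*$.
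\end{proof}

\section{Asymptotics for the trace}\label{sec:trace}

The trace approximation in \cite[Theorem~3.1]{SvS18} assumes the condition in (ii). In mean, it holds without that condition and with a rate.

\begin{corollary}
Let the assumptions of Theorem~\ref{thm:main} hold with $L_n=d_n$ and $\vecv_n^{(j)}=\vecw_n^{(j)}$ equal to the $j$th unit vector. Then
\[
 E\sup_{t\in[0,1]}\Bigl|\frac{\tr(\hSig_{n,nt}-E\hSig_{n,nt})}{d_n\sqrt n}-d_n^{-1/2}\sum_{j=1}^{d_n}\overline B_n(\trunc{nt}/n)_j\Bigr|\ll n^{-\lambda}.
\]
\end{corollary}

\begin{proof}
The difference is the inner product of $\calD_n(t)-\overline B_n(\trunc{nt}/n)$ with the unit vector $d_n^{-1/2}(1,\dots,1)'$. Apply \eqref{mean}.
\end{proof}

\appendix
\section{Formulas for the covariance parameters}\label{app}

We prove the two facts stated in Remark~\ref{rem:beta}.

\medskip\noindent\emph{Existence.}
Suppose that there are numbers $\tau_l$ with
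\[
 \Bigl|\sum_{r\in I}\Var(\epsilon_r\epsilon_{r+l})-|I|\tau_l\Bigr|\le K|I|^{1-\theta}\qquad\text{for all }l\ge0\text{ and all }I.
\]
This holds, for a suitable $K$, if $E\epsilon_r^2$ and $E\epsilon_r^4$ are constant or periodic. In \eqref{covQ} write $s=r+l$ and drop the restriction $s\in I$. This adds at most $\min(l,|I|)$ terms of lag $l$, and so changes the sum by
\[
 \ll\sum_{l\ge1}\min(l,|I|)\,l^{-1-2\theta}\ll|I|^{1-2\theta}.
\]
Since $\sum_l|f_l^{(j)}f_l^{(k)}|\ll1$, relation \eqref{beta} follows, after enlarging $K$, with
\[
 \beta_n^2(j,k)=\sum_{l\ge0}\tau_lf_l^{(j)}f_l^{(k)}.
\]
The same argument applies to the pair \eqref{agg}. For constant moments $E\epsilon_r^2=\sigma^2$ and $E\epsilon_r^4=\gamma$ we have $\tau_0=\gamma-\sigma^4$ and $\tau_l=\sigma^4$ for $l\ge1$, which is the formula of \cite[Remark~3.1]{SvS17}.

\medskip\noindent\emph{Convergence of the moments is not enough.}
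Take $d_n=L_n=1$, weights equal to one, and
\[
 Y_{ni}=\epsilon_i=\chi_i\sqrt{1+s_i\psi_i},\qquad s_i=1/\log(3+|i|),
\]
where the $\chi_i$ and $\psi_i$ are independent symmetric signs. The innovations are bounded and centered, and their moments of orders $2,3,4$ converge to $1,0,1$. The sum $D_{nt}=\sum_{1\le i\le t}s_i\psi_i$ has variance asymptotic to $t/\log^2t$, so no number satisfies \eqref{beta}. By the central limit theorem, $t^{-1/2}(\log t)D_{nt}$ is asymptotically standard normal.

Suppose that $D_{nt}-\beta B(t)=O(t^{1/2-\lambda})$ a.s., for some $\beta\ge0$, $\lambda>0$ and a standard Brownian motion $B$. Since $t^{-1/2}D_{nt}\to0$ in probability, $\beta=0$. But then $t^{-1/2}(\log t)D_{nt}\to0$ a.s., a contradiction. So (i) fails for every Brownian motion. With a single nonzero weight in \eqref{agg}, so does (iv).

\end{document}
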